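# VALUE COORDINATES FOR THE GIBBS FOLLOWER: GENERIC NONCONVEX BILEVEL OBJECTIVES BECOME LIPSCHITZ, UNIFORMLY IN THE TEMPERATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Value-centric bilevel optimization replaces the lower-level minimizer by a Gibbs distribution at temperature $\tau$. The resulting objective is smooth, but its slope can reach order $1/\tau$ where the global minimum switches, and at $\tau=0$ it jumps. We ask whether this steepness belongs to the problem or only to the leader's coordinates. We show that, generically, one explicit change of variables removes it: shift the leader's decision by a multiple of the gradient of the lower-level optimal value. For tame losses, including all real-analytic ones, and for all but finitely many values of a scalar tilt, the objective is then Lipschitz with a single constant for all $\tau\in[0,1]$. This holds in every dimension, with no convexity, Polyak–Łojasiewicz or Morse condition. At $\tau=0$ it turns the classical discontinuous hyper-objective into a Lipschitz function that needs no selection rule. Without tameness, we prove a $\tau^{-o(1)}$ bound for $C^\infty$ losses and a temperature-free mean-square bound for $C^2$ losses. Finally, $N$ follower responses evaluate and attain the new objective to accuracy $O(N^{-1/2})$ at every temperature.

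## 1 INTRODUCTION

In a bilevel problem, a leader chooses $v\in\mathcal V\subset\mathbb R^p$, a follower returns $\theta\in\mathcal S(v):=\arg\min_{\theta\in\mathbb R^d}\ell(v,\theta)$, and the leader pays $f(v,\theta)$. For nonconvex $\ell$, the minimizer can jump between wells, and the leader's loss jumps with it. Kim & Hospedales (2025) and Anonymous (2027) therefore use a **Gibbs follower** $\pi_v\propto e^{-\ell(v,\cdot)/\tau}$ and minimize $J_\tau(v):=\mathbb E_{\pi_v}f(v,\theta)$. The latter work builds its algorithm, VCHD, on the identity

$$\nabla J_\tau(v)=\mathbb E_{\pi_v}\nabla_vf-\tau^{-1}\operatorname{Cov}_{\pi_v}(f,\nabla_v\ell).\tag{1}$$

When two wells compete, the covariance is of order one, so the jump survives as a cliff of slope $1/\tau$. A small perturbation of $\ell$ only moves the cliff.

Anonymous (2027) motivates the Gibbs follower by the greater stability of optimal values compared with optimizers. This suggests a quantitative question: **does the follower's optimal value control the leader's objective, uniformly in the temperature?** The optimal value of the entropy-regularized follower is $F_\tau(v):=-\tau\log\int e^{-\ell(v,\theta)/\tau}d\theta$. We prove that generically

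$$|J_\tau(v)-J_\tau(v')|\le\Lambda\big(\|v-v'\|+\|\nabla F_\tau(v)-\nabla F_\tau(v')\|\big),$$

with $\Lambda$ independent of $\tau$. Thus every cliff of $J_\tau$ is accompanied by a bend of $F_\tau$ of at least proportional size. The **value coordinate** $z=v-\eta\nabla F_\tau(v)$ stretches these bends, and turns every cliff into a ramp of bounded slope.

By "generically" we mean that $\ell$ is replaced by $\ell+sf$, where finitely many scalars $s$ are excluded. In particular, every sufficiently small nonzero $s$, of either sign, works.

We make three contributions. (1) For tame losses we prove the uniform Lipschitz bound, including at $\tau=0$, with a tail estimate over tilts whose exponent is optimal. (2) For general losses we prove a sharp worst-case bound of order $\tau^{-1/2}$, a dimension-free mean-square bound over tilts, and a $\tau^{-o(1)}$ bound for almost every tilt of a $C^\infty$ loss. (3) We give an inner loop that evaluates and attains the reparametrized objective with a number of follower calls independent of $\tau$.

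## 2 RELATED WORK

**Gibbs-averaged bilevel optimization.** The closest work is Anonymous (2027). It analyzes VCHD at a fixed temperature and treats $\tau\to0$ under strong convexity, where there are no cliffs. Kim & Hospedales (2025) differentiate the same objective through the sampler.

**Regularity of the hyper-objective.** Existing Lipschitz and smoothness results use conditions that prevent jumps, such as a local PL condition with a connected solution manifold (Masiha et al., 2025; 2026). Yang et al. (2026) allow discontinuous solution maps, but then assume that the hyper-objective is locally Lipschitz. Without conditions, essentially any lower semicontinuous function is the hyper-objective of a smooth problem (Bolte et al., 2024).

**Generic nonconvex lower levels.** Jongen & Shikhman (2012) classify generic feasible sets for a scalar leader. In higher dimensions, Bolte et al. (2025) and Jiang et al. (2025) show that a perturbed lower level is Morse for almost every decision, and that this cannot be achieved for every decision. Our estimate holds at every decision, including ties and degenerate minimizers. To our knowledge, it is the first generic Lipschitz reformulation in arbitrary dimension, even for the classical problem.

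**Sources of the ideas.** (A) The value coordinate is Minty's (1962) parametrization, applied to $-\nabla F_\tau$. Similar devices describe equilibrium graphs (Kohlberg & Mertens, 1986) and first-order phase transitions (Costeniuc et al., 2005), and smooth differences of convex functions (Sun & Sun, 2023). (B) The tilt $\ell+sf$ is the perturbation used by penalty methods (Kwon et al., 2024). (C) Our regularity condition is an inequality version of infinitesimal versality, which underlies uniform asymptotics of oscillatory integrals (Duistermaat, 1974). Its genericity is proved by a definable-curve argument in the style of Kurdyka (1998), combined with Helly's theorem. The $C^\infty$ extension uses Yomdin's (1983) method of polynomial approximation.

## 3 BILEVEL OPTIMIZATION IN VALUE COORDINATES

### 3.1 Problem Formulation

For a tilt $s\in[-1,1]$, put $\ell_s:=\ell+sf$. From now on, $\mathcal S$, $\pi_v$ and $F_\tau$ refer to $\ell_s$, and $F_0(v):=\min_\theta\ell_s(v,\theta)$.

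A **response** to $v$ is the measure $\pi_v$ if $\tau>0$, and any probability measure on $\mathcal S(v)$ if $\tau=0$. A **state** is a pair $x=(v,\rho)$ consisting of a decision and a response to it. For fixed $\eta>0$, define

$$J(x):=\mathbb E_\rho f(v,\theta),\qquad m(x):=\mathbb E_\rho\nabla_v\ell_s(v,\theta),\qquad z(x):=v-\eta\,m(x).$$

For $\tau>0$ we have $m(x)=\nabla F_\tau(v)$. Let $\Lambda_\tau(s)$ be the least constant such that all states at temperature $\tau$ satisfy

$$|J(x)-J(x')|\le\Lambda_\tau(s)\,\|z(x)-z(x')\|,$$

with $\Lambda_\tau(s)=\infty$ if there is none. When it is finite, $\widetilde J_\tau(z(x)):=J(x)$ defines a Lipschitz function.

For $\tau>0$, the chain rule gives

$$\nabla\widetilde J_\tau(z)=A^{-1}\nabla J_\tau(v),\qquad A:=I-\eta\,\mathbb E_{\pi_v}\nabla^2_{vv}\ell_s+\frac\eta\tau\operatorname{Cov}_{\pi_v}(\nabla_v\ell_s).\tag{2}$$

This is a damped natural gradient (Amari, 1998). If $\ell$ is affine in $v$ and $f$ does not depend on $v$, as in hyper-data cleaning, then (2) is $-1/\eta$ times the ridge-regression coefficient of $f$ on $\nabla_v\ell$, with ridge parameter $\tau/\eta$. The change of coordinates thus replaces the covariance in (1) by a regression.

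### 3.2 Value-Coordinate Tracking Algorithm

Solving $z(x)=z$ directly may require $v$ to precision $\tau$, and at $\tau=0$ it may require a mixed response that the leader cannot command. Algorithm 1 only makes the equation hold on average. Near a tie, its iterates cross back and forth and visit the competing wells in the required proportions.

> **Algorithm 1** Value-Coordinate Tracking
>
> **Input:** target $z$, budget $N$. Set $v_1=z$ and $\alpha_t=2t/(N(N+1))$.
>
> **for** $t=1,\dots,N$ **do**
> 1. Receive $\theta_t$, whose law given the past is a response to $v_t$.
> 2. $w_t\leftarrow v_t-\eta\nabla_v\ell_s(v_t,\theta_t)-z$
> 3. $v_{t+1}\leftarrow\Pi_{\mathcal V}\big(v_t-\tfrac{8}{t+1}w_t\big)$
>
> **Output:** the estimate $\widehat J_N(z)=\sum_t\alpha_tf(v_t,\theta_t)$, and the decision $v_t$ with probability $\alpha_t$.

## 4 THEORETICAL ANALYSIS UNDER NONCONVEX LOWER LEVELS

### 4.1 Assumptions

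**Assumption 4.1.** The set $\mathcal V$ is compact and convex with nonempty interior, and $\ell,f$ are $C^2$ near $\mathcal V\times\mathbb R^d$. On $\mathcal V\times\mathbb R^d$: (1) $\|\nabla^2\ell\|\le L-1$; (2) $\ell(v,\theta)\ge a\|\theta\|^2-a'$ with $a>0$; (3) $0\le f\le1$ and $\|\nabla f\|,\|\nabla^2f\|\le1$. We fix $0<\eta\le1/(2L)$.

Conditions (1) and (2) follow from the smoothness and exterior strong convexity assumed by Anonymous (2027). Condition (3) is a normalization of a bounded $f$ with two bounded derivatives. Together they give $\|\nabla^2\ell_s\|\le L$, and a compact cube $\Theta\subset\mathbb R^d$ outside which $\ell_s(v,\cdot)\ge F_0(v)+1$ for all $v$ and $s$.

Assumption 4.1 is in force throughout. Constants $C$ may depend on $\ell,f,\mathcal V,\eta$, but never on $\tau$ or $s$.

**Assumption 4.2 (tameness).** The restrictions of $\ell$ and $f$ to $\mathcal V\times\Theta$ are definable in a common o-minimal structure on the real field.

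When $\mathcal V$ is a box or a ball, this covers all real-analytic or semialgebraic losses. Examples include networks with tanh, softplus or GELU activations under squared or cross-entropy loss.

By Lemma A.1 there is $G>0$, independent of $\eta$, such that $\mathbb E_\rho\|\nabla_v\ell_s\|^2\le G^2$ for all states, tilts and $\tau\in[0,1]$. Put $\mathcal Z:=\{z:B(z,2\eta G)\subset\mathcal V\}$. This convex set exhausts the interior of $\mathcal V$ as $\eta\downarrow0$.

**Proposition 4.3.** *For $\tau\in[0,1]$, any two states satisfy $\|v-v'\|\le2\|z-z'\|$, and every point of $\mathcal Z$ is the coordinate of a state. For $\tau>0$, the map $v\mapsto z$ is a $C^1$ diffeomorphism of $\operatorname{int}\mathcal V$ onto its image, with Jacobian $A\succeq I/2$.*

In particular, for $\tau>0$ the change of coordinates preserves interior stationary points and local minima.

### 4.2 Main results

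**Theorem 4.4.** *Under Assumption 4.2, there is a function $K:[-1,1]\to[1,\infty]$, finite outside a finite set, such that*

$$\sup_{0\le\tau\le1}\Lambda_\tau(s)\le CK(s)\qquad\text{and}\qquad\operatorname{Leb}\{s:K(s)>t\}\le C/t\quad\text{for all }t>0.$$

**Corollary 4.5.** *If $K(s)<\infty$, then $\widetilde J_0$ is single-valued and Lipschitz, and its minimum is the optimistic value $\min_{v\in\mathcal V}\min_{\theta\in\mathcal S(v)}f(v,\theta)$. Moreover,*

$$\sup_{z\in\mathcal Z}|\widetilde J_\tau(z)-\widetilde J_0(z)|\le CK(s)\sqrt{\tau\log(2/\tau)}.$$

In the original coordinates, uniform convergence is impossible whenever the classical hyper-objective jumps. We next drop tameness.

**Theorem 4.6.** *Under Assumption 4.1 alone, the following hold for $0<\tau\le1$.*

*(a) For every $s$, $\Lambda_\tau(s)\le2+(8\eta\tau)^{-1/2}$.*

*(b) For every $z\in\mathcal Z$, and $s$ uniform on an interval $I\subset[-1,1]$,*

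$$\mathbb E_s\|\nabla\widetilde J_\tau(z)\|^2\le16+\frac4{\eta|I|}.$$

*(c) If $\ell$ and $f$ are $C^\infty$, then almost every $s$ satisfies $\sup_{0<\tau\le1}\tau^\alpha\Lambda_\tau(s)<\infty$ for all $\alpha>0$.*

The last two results concern Algorithm 1.

**Theorem 4.7.** *Suppose Assumption 4.2 holds and $K(s)<\infty$. For all $\tau\in[0,1]$, $z\in\mathcal Z$ and $N\ge1$,*

$$\mathbb E|\widehat J_N(z)-\widetilde J_\tau(z)|^2\le CK(s)^2/N.$$

*At $\tau=0$, the follower may break ties adversarially.*

The estimate $\widehat J_N$ is an average of losses that the leader actually incurs. So if an optimistic solution lies at distance at least $3\eta G$ from $\partial\mathcal V$, the leader can approach the optimistic value even against a pessimistic follower.

**Corollary 4.8.** *In the setting of Theorem 4.7, with a fixed tie-breaking rule if $\tau=0$, the following bounds hold with constants independent of $\tau$.*

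*(a) $\widetilde O(\varepsilon^{-p-2})$ follower calls produce a decision with expected loss at most $\min_{\mathcal Z}\widetilde J_\tau+\varepsilon$.*

*(b) Let $\widetilde J^\delta_\tau$ be the average of $\widetilde J_\tau$ over balls of radius $\delta$, on a nonempty set $\mathcal Z_\delta:=\{z:B(z,\delta)\subset\mathcal Z\}$. It is uniformly within $CK(s)\delta$ of $\widetilde J_\tau$. With $\widetilde O(\delta^{-3}\varepsilon^{-2})$ follower calls, one finds a point where its projected gradient mapping has expected squared norm at most $\varepsilon$.*

These bounds count exact responses. They exclude the cost of sampling, and so are not directly comparable with the SGLD complexity of VCHD.

### 4.3 Proof sketch

We outline Theorem 4.4. Complete proofs are in Appendix A.

**Step 1: Regress $f$ on $\nabla_v\ell_s$.** For each $v$, we seek $f=c+\langle b,\nabla_v\ell_s\rangle+r$ with $b$ bounded and $|r|\lesssim\|\nabla_\theta\ell_s\|+(\ell_s-F_0)^{2/3}$. The mean of the affine part is Lipschitz in $z$ by construction.

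**Step 2: Control the Residual.** Under $\pi_v$, such a residual is sub-Gaussian at scale $\sqrt\tau$. The relative entropy between two responses is $O(\|z-z'\|^2/\tau)$. The temperature cancels when these estimates are combined.

**Step 3: Differentiate the Obstructions.** If Step 1 fails, Helly's theorem gives $p+2$ points that witness the failure. We choose $v$ and these witnesses as definable functions of $s$. Differentiating their losses in $s$ produces a regression with coefficient $b=-dv/ds$. Failure therefore forces fast motion, whereas bounded definable curves have bounded length.

The exponent $2/3$ could be any number in $(1/2,1)$. Step 2 needs it above $1/2$, and Step 3 needs it below $1$.

## 5 EXAMPLES

The examples are worked out analytically. Let $\mathcal V=[-1,1]$ and $W(\theta)=(\theta^2-1)^2/(1+\theta^2)$. Let $\chi$ be an odd, nondecreasing, $C^2$ piecewise polynomial equal to $1$ on $[1/2,\infty)$. A small constant $c_0>0$ normalizes $f$.

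### 5.1 A double well whose global minimum switches

Take $\ell=W-v\chi$ and $f=c_0(2+\chi-v)$. For every $s$, the wells tie at $v=c_0s$, where (1) gives $J_\tau'\sim c_0/\tau$. Tilting alone therefore does not help.

At $s=0$ we have $z=v+\eta\,\mathbb E\chi$ and $J=c_0(2-v+(z-v)/\eta)$. Both $v$ and $z-v$ are nondecreasing in $z$. Hence the slope of $\widetilde J_\tau$ lies in $[-c_0,c_0/\eta]$ at every temperature. At $\tau=0$, the jump becomes a linear ramp over $[-\eta,\eta]$.

### 5.2 Sharpness

Let $f=c_0(1+\chi)$.

**Exceptional tilts and the tail exponent.** Take $\ell=W-c_0v^k\chi$ with $k\ge2$. For $s\in[0,1]$, the wells $\pm1$ tie at $v=s^{1/k}$. The two pure states differ by $2c_0$ in loss and by $2\eta c_0ks^{1-1/k}$ in coordinate. Thus $\Lambda_0(0)=\infty$ and $\Lambda_0(s)\ge s^{-1+1/k}/(\eta k)$. Since $k$ is arbitrary, $C/t$ in Theorem 4.4 cannot be replaced by $C/t^{1+\gamma}$ for any universal $\gamma>0$.

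**The worst case.** Take $\ell=W+\tau\sin(v/\sqrt\tau)\chi$ and $s=0$. The constants in Assumption 4.1 are independent of $\tau$. Where the sine equals $\pm1$, we have $\mathbb E\chi\to\mp\tanh1$ as $\tau\to0$. So $J_\tau$ has total variation $\Omega(\tau^{-1/2})$, and no reparametrization by an interval of bounded length improves the rate in Theorem 4.6(a).

### 5.3 The response need not be Lipschitz

Now take $p=2$ and a loss equal to $\theta^4+v_2\theta^2+v_1\theta$ near the origin, with no competing wells. This cusp persists under small smooth perturbations. At $v=(0,-2t^2)$, consider the equal mixture of the minimizers $\pm t$. Its coordinate is within $O(t^2)$ of that of the state at $v=0$, but the two responses are at Wasserstein distance $t$. Theorem 4.4 therefore cannot be deduced from Lipschitz stability of the follower.

## 6 CONCLUSION

For generic tame problems, the slope of the follower's optimal value accounts for all the low-temperature steepness of the leader's objective. In value coordinates, the Gibbs and classical problems form one uniformly Lipschitz family.

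Three limitations remain. First, $s=0$ can be exceptional, for example when $f$ distinguishes minimizers that $\nabla_v\ell$ does not. In that case tilting changes the follower's selection. Second, the constants in Theorem 4.4 are not explicit and may grow quickly with dimension, unlike those in Theorem 4.6(a,b). Third, the change of coordinates does not make low-temperature sampling easier.

## A APPENDIX: PROOFS

Define

$$U_v:=\ell_s(v,\cdot)-F_0(v),\qquad\phi(t):=\min\{t^{2/3},t^{1/2}\},\qquad\omega_v:=\|\nabla_\theta\ell_s(v,\cdot)\|+\phi(U_v).$$

The function $\phi$ is increasing and subadditive. Assumption 4.1 gives $\|\theta\|^2\le C(1+U_v(\theta))$. The resulting Gaussian tails justify all differentiations under the integral below.

### A.1 Gibbs estimates

**Lemma A.1.** *We have $\omega_v\le C\sqrt{U_v}$. For $0<\tau\le1$,*

$$\mathbb E_{\pi_v}U_v\le C\tau\log(2/\tau),\qquad\mathbb E_{\pi_v}\exp\big(\omega_v^2/(C\tau)\big)\le2.$$

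*Proof.* Write $U=U_v$. Smoothness gives $\|\nabla U\|^2\le2LU$, which proves the first claim. It also gives $Z:=\int e^{-U/\tau}\ge(2\pi\tau/L)^{d/2}$. Quadratic growth gives $\int e^{-U/4}\le C$. By Jensen's inequality,

$$\mathbb EU\le2\tau\log\mathbb Ee^{U/(2\tau)}\le2\tau\log(C\tau^{-d/2}).$$

The map $T(\theta)=\theta-\nabla U(\theta)/(2L)$ is a diffeomorphism of $\mathbb R^d$. It satisfies $\det DT\ge2^{-d}$ and $U\circ T\le U-3\|\nabla U\|^2/(8L)$. Changing variables by $T$ in $Z$ yields

$$\mathbb E\exp\big(3\|\nabla U\|^2/(8L\tau)\big)\le2^d.$$

We have $\phi(U)^2\le\tau$ on $\{U\le\tau^{3/4}\}$, and $\phi(U)^2\le U$ everywhere. Hence

$$\mathbb Ee^{\phi(U)^2/(2\tau)}\le e^{1/2}+\frac1Z\int_{U>\tau^{3/4}}e^{-U/(2\tau)}\le e^{1/2}+C\tau^{-d/2}e^{-\tau^{-1/4}/4}\le C.$$

Cauchy–Schwarz combines the two exponential estimates into $\mathbb E\exp(\omega_v^2/(C\tau))\le C$. Enlarging the constant in the exponent and applying Jensen's inequality reduces the bound to $2$. ∎

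Since $\|\nabla_v\ell_s\|^2\le C(1+U_v)$, the constant $G$ exists.

### A.2 Proof of Proposition 4.3

For two states $x,x'$, possibly at different temperatures, put

$$D:=\mathbb E_{\rho'}[U_v-U_{v'}]+\mathbb E_\rho[U_{v'}-U_v],\qquad q:=\langle z-z',v-v'\rangle.$$

The values of $F_0$ cancel in $D$. Taylor's inequality in $v$ then gives $D\le-\langle m-m',v-v'\rangle+L\|v-v'\|^2$. As $\eta L\le1/2$,

$$\eta D+\tfrac12\|v-v'\|^2\le q.\tag{3}$$

At a common temperature,

$$D=\begin{cases}\tau\,\mathrm{KL}(\rho'\|\rho)+\tau\,\mathrm{KL}(\rho\|\rho'),&\tau>0,\\ \mathbb E_{\rho'}U_v+\mathbb E_\rho U_{v'},&\tau=0.\end{cases}\tag{4}$$

Thus $D\ge0$, and (3) implies

$$\|v-v'\|\le2\|z-z'\|,\qquad q\le2\|z-z'\|^2,\qquad\eta D\le\tfrac12\|z-z'\|^2.\tag{5}$$

Given $z\in\mathcal Z$, let $v$ maximize $F_\tau(v)-\|v-z\|^2/(2\eta)$ over $\mathcal V$. The derivative of $F_\tau$ in a feasible direction $u$ is $\langle m,u\rangle$ if $\tau>0$. If $\tau=0$, it is $\min_{\theta\in\mathcal S(v)}\langle\nabla_v\ell_s(v,\theta),u\rangle$ by Danskin's theorem. Optimality in the direction $z-v$ gives $\|v-z\|\le\eta G$, so $v$ is interior.

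For $\tau>0$, stationarity now gives $m=(v-z)/\eta$. For $\tau=0$, optimality in all directions and the separation theorem place $(v-z)/\eta$ in the convex hull of $\nabla_v\ell_s(v,\mathcal S(v))$. In both cases, $z$ is the coordinate of a state.

For $\tau>0$, differentiating $m$ shows that $v\mapsto z$ has Jacobian $A\succeq I/2$. The map is injective by (5), so it is a diffeomorphism on the interior. ∎

### A.3 Regular tilts give Lipschitz bounds

Let $K\ge1$ and $\lambda\ge0$. Call $s$ **$(K,\lambda)$-regular** if, for every $v\in\mathcal V$, there are $c\in\mathbb R$ and $b\in\mathbb R^p$ with $\|b\|\le K$ such that

$$r(\theta):=f(v,\theta)-c-\langle b,\nabla_v\ell_s(v,\theta)\rangle\quad\text{satisfies}\quad|r|\le K(\omega_v+\lambda)\ \text{ on }\Theta.\tag{6}$$

**Lemma A.2.** *Let $\tau\in[0,1]$, and let $s$ be $(K,\sqrt\tau)$-regular. For states $x,x'$ at temperature $\tau$, with $b$ chosen at $v$,*

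$$\big|J(x')-J(x)+\eta^{-1}\langle b,z'-z\rangle\big|\le CK\sqrt q.$$

*Consequently, $\Lambda_\tau(s)\le CK$.*

*Proof.* The function $r$ is $(1+KL)$-Lipschitz, and $|r(\theta^\star)|\le K\sqrt\tau$ at any $\theta^\star\in\mathcal S(v)$. Outside $\Theta$ we have $U_v\ge1$, so $\|\theta-\theta^\star\|\le C\phi(U_v(\theta))$. Therefore

$$|r|\le CK(\omega_v+\sqrt\tau)\quad\text{on all of }\mathbb R^d.\tag{7}$$

Replacing $v'$ by $v$ inside $f$ and $\nabla_v\ell_s$ gives

$$\big|J(x')-J(x)-\langle b,m'-m\rangle\big|\le|\mathbb E_{\rho'}r-\mathbb E_\rho r|+(1+KL)\|v'-v\|.$$

Since $\eta(m'-m)=(v'-v)-(z'-z)$, it follows that

$$\big|J(x')-J(x)+\eta^{-1}\langle b,z'-z\rangle\big|\le|\mathbb E_{\rho'}r-\mathbb E_\rho r|+CK\|v'-v\|.\tag{8}$$

Inequality (8) does not require equal temperatures.

We claim that $|\mathbb E_{\rho'}r-\mathbb E_\rho r|\le CK\sqrt D$. If $\tau=0$, then $|r|\le CK\sqrt{U_v}$ by (7) and Lemma A.1. Hence $\mathbb E_\rho r=0$, and the claim follows from Jensen's inequality and (4).

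If $\tau>0$, then (7) and Lemma A.1 give $\mathbb E_\rho\exp(r^2/(CK^2\tau))\le2$. By the standard characterization of sub-Gaussian variables, $\log\mathbb E_\rho e^{t(r-\mathbb E_\rho r)}\le CK^2\tau t^2$ for all real $t$. The Gibbs variational inequality then gives

$$t(\mathbb E_{\rho'}r-\mathbb E_\rho r)\le\mathrm{KL}(\rho'\|\rho)+CK^2\tau t^2.$$

Optimizing over $t$ and using (4) proves the claim.

By (3), the right side of (8) is at most $CK\sqrt q$. The bound on $\Lambda_\tau(s)$ follows from (5). ∎

### A.4 Most tilts are regular

We use two facts about o-minimal structures (van den Dries, 1998, Chapters 3, 6 and 7).

- **Definable choice.** A definable family of nonempty sets has a definable selection.
- **Uniform monotonicity.** Given finitely many definable functions $g_i(\xi,s)$ on a definable set, with $s$ scalar, there is an integer $M$ with the following property. The fiber over each $\xi$ splits into at most $M$ points and open intervals, and on each interval every $g_i(\xi,\cdot)$ is $C^1$ and either constant or strictly monotone.

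The next lemma allows a different pair of functions at each witness, which is needed for Theorem 4.6(c). Let $n=p+2$, and let $X\subset\mathbb R^p$ be compact and definable. Consider a family, indexed by $\xi$, of tuples $(\ell^j,f^j)_{j=0}^n$ of functions that are $C^1$ near $X\times\Theta$. Assume that on $X\times\Theta$ their values and gradients are definable jointly with $\xi$, and that their values are uniformly bounded. Put $\ell^j_s=\ell^j+sf^j$.

For $(v,\theta_0,\dots,\theta_n)\in X\times\Theta^{n+1}$, set $u_j=\ell^j_s(v,\theta_j)-\ell^0_s(v,\theta_0)$. Call this point a **$K$-obstruction at $s$** if no $(b,c)$ with $\|b\|\le K$ satisfies, for all $j=1,\dots,n$,

$$\big|f^j(v,\theta_j)-c-\langle b,\nabla_v\ell^j_s(v,\theta_j)\rangle\big|\le K\big(\|\nabla_\theta\ell^j_s(v,\theta_j)\|+\phi(|u_j|)\big).\tag{9}$$

**Lemma A.3.** *The set $O_{\xi,K}$ of tilts that admit a $K$-obstruction has measure at most $C'/K$, where $C'$ depends only on the family.*

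*Proof.* Being an obstruction is a definable condition. Choose one definably in $(\xi,K,s)$. By uniform monotonicity, $O_{\xi,K}$ consists of finitely many points and at most $M$ intervals, with $M$ independent of $\xi$ and $K$. On each interval, the $u_j$ and all coordinates of $v,\theta_0,\dots,\theta_n$ are $C^1$ in $s$, and each is constant or strictly monotone.

With dots denoting derivatives in $s$, put

$$Q(s):=\|\dot v\|+\sum_{j=1}^n\Big(\|\dot\theta_j\|+\frac{|\dot u_j|}{\phi(|u_j|)}\Big).$$

The fraction is read as $0$ when $u_j$ is constant, and we discard the finitely many zeros of the nonconstant $u_j$. All the monotone functions involved are uniformly bounded, and $1/\phi$ is integrable at $0$. Integrating over each interval therefore gives $\int_{O_{\xi,K}}Q\,ds\le C'$.

Now set $b=-\dot v$ and $c=\frac{d}{ds}\big[\ell^0_s(v(s),\theta_0(s))\big]$. Differentiating $u_j$ gives

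$$f^j(v,\theta_j)-c-\langle b,\nabla_v\ell^j_s(v,\theta_j)\rangle=\dot u_j-\langle\nabla_\theta\ell^j_s(v,\theta_j),\dot\theta_j\rangle.$$

If $Q(s)\le K$, this pair satisfies $\|b\|\le K$ and (9), contradicting the choice of an obstruction. Thus $Q>K$ almost everywhere on $O_{\xi,K}$, which proves the bound. ∎

### A.5 Proofs of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.* Apply Lemma A.3 with $X=\mathcal V$ and $(\ell^j,f^j)=(\ell,f)$ for all $j$.

Suppose that $s$ is not $(K,0)$-regular, and take a decision $v$ at which (6) fails. For each $\theta\in\Theta$, the pairs $(b,c)$ with $\|b\|\le K$ that satisfy (6) at $\theta$ form a compact convex subset of $\mathbb R^{p+1}$. These sets have empty intersection. By Helly's theorem, some $p+2$ of them already have empty intersection. The corresponding points, together with $v$ and any $\theta_0\in\mathcal S(v)$, form a $K$-obstruction. So the tilts that are not $(K,0)$-regular have measure at most $C/K$.

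Define

$$K(s):=2\inf\{K\ge1:s\text{ is }(K,0)\text{-regular}\}.$$

The tail bound follows. The set $\{s:K(s)=\infty\}$ is definable and has measure zero, so it is finite. Every other $s$ is $(K(s),\sqrt\tau)$-regular for all $\tau\in[0,1]$, and Lemma A.2 completes the proof. ∎

*Proof of Corollary 4.5.* Theorem 4.4 shows that $\widetilde J_0$ is well defined and Lipschitz. Minimizing $J(v,\rho)$ over responses gives $\min_{\theta\in\mathcal S(v)}f(v,\theta)$, which identifies its minimum.

Let $x$ and $x'$ have the same coordinate $z\in\mathcal Z$, at temperatures $0$ and $\tau$ respectively. Then $q=0$ and $\mathbb E_\rho U_v=0$. By (3) and Lemma A.1,

$$\eta\,\mathbb E_{\rho'}U_v+\tfrac12\|v-v'\|^2\le\eta\,\mathbb E_{\rho'}U_{v'}\le C\tau\log(2/\tau).$$

Insert this into (8), using $|r|\le CK(s)\sqrt{U_v}$ and Jensen's inequality. ∎

### A.6 Proof of Theorem 4.6

**(a)** We have $|J(x)-J(x')|\le\|v-v'\|+\mathrm{TV}(\rho,\rho')$. Pinsker's inequality and (4) give $4\,\mathrm{TV}^2\le D/\tau$. Now apply (5).

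**(b)** Fix $z\in\mathcal Z$. By Proposition 4.3 and the implicit function theorem, the corresponding decision $v(s)$ is $C^1$. At fixed $v$, differentiation gives $\partial_sm=\nabla J_\tau$. Hence $A\dot v=\eta\nabla J_\tau$, that is, $\dot v=\eta R$ with $R:=\nabla\widetilde J_\tau(z)$.

Put $g=\mathbb E\nabla_vf$, $H=\mathbb E\nabla^2_{vv}\ell_s$ and $h=f+\langle\dot v,\nabla_v\ell_s\rangle$. Along the curve,

$$\dot J=\langle g,\dot v\rangle-\tau^{-1}\operatorname{Cov}(f,h),\qquad\dot v/\eta=\dot m=g+H\dot v-\tau^{-1}\operatorname{Cov}(\nabla_v\ell_s,h).$$

Take the inner product of the second identity with $\dot v$, and add the first:

$$\dot J+\frac{\|\dot v\|^2}\eta=2\langle g,\dot v\rangle+\langle\dot v,H\dot v\rangle-\frac{\operatorname{Var}h}\tau\le2\|\dot v\|+\frac{\|\dot v\|^2}{2\eta}.$$

Using $2\|R\|\le\|R\|^2/4+4$, we obtain $\|R\|^2\le16-4\dot J/\eta$. Integrate over $I$ and use $0\le J\le1$.

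**(c)** Fix an integer $k\ge1$, and put $\kappa=p+(p+3)d$. Take nets of mesh $\tau^{1/k}$ in $\mathcal V$ and $\Theta$. There are at most $C\tau^{-\kappa/k}$ tuples $(\bar v,\bar\theta_0,\dots,\bar\theta_n)$ of net points.

For each tuple, let $(\ell^j,f^j)$ be the degree-$k$ Taylor polynomials of $(\ell,f)$ at $(\bar v,\bar\theta_j)$. At points of $\mathcal V\times\Theta$ within $2\tau^{1/k}$ of the base point, their errors in value and gradient are at most $C_k\tau$. All these tuples belong to one semialgebraic family: polynomials of degree at most $k$ with bounded coefficients, with $X$ a box containing $\mathcal V$. By Lemma A.3, the union of their $K$-obstruction sets has measure at most $C_k\tau^{-\kappa/k}/K$.

Let $s$ lie outside this union. Take any $v$, any $\theta_0\in\mathcal S(v)$ and any $\theta_1,\dots,\theta_n\in\Theta$. The polynomials at the nearest net points admit a pair $(b,c)$ with $\|b\|\le K$ satisfying (9). By subadditivity of $\phi$, the true residual satisfies

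$$|r(\theta_j)|\le K\omega_v(\theta_j)+C_kK\sqrt\tau,\qquad j=1,\dots,n.$$

Helly's theorem now shows that $s$ is $(C_kK,\sqrt\tau)$-regular.

Apply this with $\tau_i=2^{-i}$ and $K_i=\tau_i^{-(\kappa+1)/k}$. The excluded sets have summable measures, bounded by $C_k2^{-i/k}$. By the Borel–Cantelli lemma, almost every $s$ avoids them for all large $i$. For $\tau\in[\tau_i,2\tau_i]$, Lemma A.2 then gives $\Lambda_\tau(s)\le C_k\tau^{-(\kappa+1)/k}$. Part (a) covers the remaining temperatures. Intersecting over $k$ completes the proof. ∎

### A.7 Proofs of Theorem 4.7 and Corollary 4.8

*Proof of Theorem 4.7.* Write $K=K(s)$. Let $x^\star=(v^\star,\rho^\star)$ be a state with coordinate $z$. Since $\|v^\star-z\|\le\eta G$, we have $B(v^\star,\eta G)\subset\mathcal V$.

Let $x_t$ be the state formed by $v_t$ and the conditional law of $\theta_t$. Put $z_t=z(x_t)$ and $q_t=\langle z_t-z,v_t-v^\star\rangle$. Then $\mathbb E[w_t\mid\text{past}]=z_t-z$ and $\mathbb E\|w_t\|^2\le C$. Also, $q_t\ge\frac12\|v_t-v^\star\|^2$ by (3).

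For every $u\in\mathcal V$, nonexpansiveness of the projection gives

$$\langle w_t,v_t-u\rangle\le\frac{t+1}{16}\big(\|v_t-u\|^2-\|v_{t+1}-u\|^2\big)+\frac4{t+1}\|w_t\|^2.$$

Sum with weights $\alpha_t$, as in Lacoste-Julien et al. (2012). On every sample path, and for all $u\in\mathcal V$,

$$\sum_t\alpha_t\langle w_t,v_t-u\rangle\le\frac18\sum_t\alpha_t\|v_t-u\|^2+\frac8{N(N+1)}\sum_t\|w_t\|^2.$$

Let $\bar w=\sum_t\alpha_tw_t$, let $y$ be its projection onto $B(0,\eta G)$, and take $u=v^\star-y$. We have $\langle\bar w,y\rangle\ge\|y\|^2$ and $\|v_t-u\|^2\le4q_t+2\|y\|^2$. Taking expectations yields

$$\tfrac34\,\mathbb E\|y\|^2+\tfrac12\,\mathbb E\sum_t\alpha_tq_t\le C/N.\tag{10}$$

Choose $b$ at $v^\star$ as in Lemma A.2, and put $E:=\widehat J_N-J(x^\star)+\eta^{-1}\langle b,\bar w\rangle$. Then

$$E=\sum_t\alpha_t\Big[f(v_t,\theta_t)-J(x_t)+\tfrac1\eta\langle b,w_t-z_t+z\rangle\Big]+\sum_t\alpha_t\Big[J(x_t)-J(x^\star)+\tfrac1\eta\langle b,z_t-z\rangle\Big].$$

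The first sum consists of martingale differences, so its second moment is at most $CK^2\sum_t\alpha_t^2\le CK^2/N$. By Lemma A.2 and Jensen's inequality, the square of the second sum is at most $CK^2\sum_t\alpha_tq_t$. Thus $\mathbb EE^2\le CK^2/N$ by (10).

If $y=\bar w$, then $|\widehat J_N-J(x^\star)|\le|E|+K\|y\|/\eta$. Otherwise $\|y\|=\eta G$, and $|\widehat J_N-J(x^\star)|\le1=\|y\|/(\eta G)$. Applying (10) once more proves the theorem. ∎

*Proof of Corollary 4.8.* **(a)** By Theorem 4.4, a net of $O(\varepsilon^{-p})$ points in $\mathcal Z$ contains an $\varepsilon/4$-minimizer. At each net point, take the median of $O(\log(1/\varepsilon))$ independent runs of length $O(\varepsilon^{-2})$. By Theorem 4.7, all medians are $\varepsilon/8$-accurate with probability at least $1-\varepsilon/4$. Run Algorithm 1 once more at the point with the smallest median. The expected loss of its output decision equals $\mathbb E\widehat J_N$, which is within $\varepsilon/4$ of $\widetilde J_\tau$ at that point. Since $0\le f\le1$, the errors sum to at most $\varepsilon$.

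**(b)** The approximation bound follows from Theorem 4.4. For $u$ uniform on the unit sphere,

$$\nabla\widetilde J^\delta_\tau(z)=\frac p\delta\,\mathbb E[\widetilde J_\tau(z+\delta u)u]$$

(Flaxman et al., 2005). This gradient is therefore $L_\delta$-Lipschitz with $L_\delta=CK/\delta$.

We use multilevel estimation (Giles, 2008). For $i=0,\dots,k$, average $2^{k-i}$ independent copies of

$$Y_i=\frac p\delta\big(\widehat J_{2^i}(z+\delta u)-\widehat J_{2^{i-1}}(z+\delta u)\big)u,$$

omitting the second term when $i=0$, and add the averages. Theorem 4.7 gives $\mathbb E\|Y_i\|^2\le CK^2\delta^{-2}2^{-i}$. The means telescope, leaving squared bias at most $CK^2\delta^{-2}2^{-k}$. The total mean-square error is thus $\sigma^2\le CK^2\delta^{-2}(k+1)2^{-k}$, at a cost of $O((k+1)2^k)$ calls.

Run $T$ projected gradient steps on $\mathcal Z_\delta$ with step size $\beta=1/(2L_\delta)$. For an $L_\delta$-smooth function with values in $[0,1]$, the inexact descent lemma (Anonymous, 2027, Lemma A.2) bounds the average expected squared gradient mapping by $8/(\beta T)+6\sigma^2$. Take $T=O(\delta^{-1}\varepsilon^{-1})$ and $2^k=\widetilde O(\delta^{-2}\varepsilon^{-1})$, and return a uniformly chosen iterate. ∎
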